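\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newtheorem{mydef}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bs}{\boldsymbol}

\title{A Short Proof of Ultimate Boundedness for Switched Adaptive
Control of Aerial Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aerial manipulator changes its dynamics whenever it grasps or releases a
payload. For this setting, Yadav et al.\ recently proposed a switched adaptive
controller and stated that its error variables are uniformly ultimately bounded
under an average dwell-time condition. Their analysis combines
regime-dependent Lyapunov functions, separate estimates inside and outside a
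boundary layer, and a recursion over the switching instants. We prove their
theorem from one differential inequality, using a Lyapunov-like function that
is common to both regimes and penalizes an adaptive gain only when it is too
small. The setting is unchanged: standard Euler-Lagrange bounds, bounded
references, acceleration feedback and no state jumps, with the conclusion
holding along every closed-loop solution for as long as it exists. The
dwell-time condition turns out to be unnecessary. The proof also avoids a
lower bound on an auxiliary gain which the original argument relies on, and
which an explicit example shows can fail.
\end{abstract}

\begin{IEEEkeywords}
Adaptive control, Aerial manipulator, Arbitrary switching, Ultimate
boundedness.
\end{IEEEkeywords}

\section{Introduction}
During a pick-and-place task, the mass, the inertia distribution and the
contact forces of an aerial manipulator change abruptly. Yadav et al.\
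\cite{source} describe such a task by a switched Euler-Lagrange (EL) model with
unknown terms, and control it with one set of adaptive gains per regime. Their
main result \cite[Theorem 1]{source} states that the closed-loop error
variables are Uniformly Ultimately Bounded (UUB) whenever the switching signal
meets an Average Dwell-Time (ADT) condition. This paper gives a short proof of
that result, for the same plant and the same controller. We first review where
the length of the existing argument comes from.

\subsection{Related Works and Motivation}
The controller of \cite{source} is a switched counterpart of the modular design
in \cite{modular}; related switched adaptive designs appear in
\cite{roy,thesis}. It combines a boundary-layer robust term
\cite{corless,slotine} with leakage in the adaptive laws \cite{ioannou}. The
usual Lyapunov function for such laws adds the squared gain estimation errors
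to an inertia-weighted square of the error variable. With one regime and no
boundary layer this gives a short proof (cf.\ \cite[Theorem 1]{li}), and we
retain its basic cancellation between the robust term and the adaptive law.

In the setting of \cite{source}, that function meets three obstacles. First, it
jumps at each switch, which calls for an ADT recursion \cite{hespanha}. Second,
the cancellation is incomplete inside the boundary layer. Third, the estimation
errors of the inactive regime do not decay. The last two obstacles are treated
in \cite{source} by adding auxiliary gains to the Lyapunov function, each
divided by a positive lower bound whose existence is asserted without proof. We
know of no other proof of the theorem.

The tools used here have precedents. Replacing the inertia by a chosen constant
matrix and treating the mismatch as uncertainty is familiar from time-delay
control \cite{hsia}, and is a design step in \cite{source,modular}; we apply it
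once more, in the analysis alone. Common Lyapunov functions are the standard
route to arbitrary switching \cite{liberzon}, including in adaptive control
\cite{kamalapurkar}. Estimating a derivative only outside a boundary layer is
classical \cite{slotine}. The positive part of the difference between an
unknown bound and a gain appears in the estimates of Karafyllis and Krstic
\cite{dads}, for a different controller with a nondecreasing gain and no
switching.

\subsection{Contributions of This Study}
Under the modeling assumptions of \cite{source}, recalled in
Sect.~\ref{sec:model}, the contributions are as follows:
\begin{itemize}
\item We place only the \emph{deficit} of each adaptive gain in the
Lyapunov-like function. The gains are positive, so the deficits are bounded in
advance. The function can then be large only outside the boundary layer, and
the second and third obstacles disappear.

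\item We absorb the regime-dependent inertia weight into the uncertainty, which
removes the first obstacle. The result is an explicit exponential estimate
along every closed-loop solution, for every switching signal. It contains
\cite[Theorem 1]{source}.

\item We show by example that, even under the ADT condition, an auxiliary gain
may have no positive lower bound and the gain multiplying the acceleration may
diverge. Hence the short proof also closes a gap in the original one.
\end{itemize}
The whole proof is in the Appendix. It uses no lemma from \cite{source} and
does not depend on the example.

\section{System Dynamics and Problem Formulation}\label{sec:model}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm,
$\bs I$ for the identity, $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme
eigenvalues of a symmetric matrix, and $x^+=\max\{x,0\}$.

\subsection{Switched Model of an Aerial Manipulator}
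Let $\chi=[p^\top~q^\top~\alpha^\top]^\top\in\mathbb R^{6+n}$ collect the
vehicle position, the vehicle attitude and the $n$ joint angles. The index
$j\in\{p,q,\alpha\}$ selects a subsystem and also stands for its coordinates.
A switching signal is a piecewise constant map
$\sigma:[0,\infty)\to\Omega=\{1,2\}$. Throughout, $\sigma=\sigma(t)$ is the
active regime and $r\in\Omega$ is a fixed one. The plant is
\begin{equation}\label{plant}
\bs M_\sigma(\chi)\ddot\chi+\bs C_\sigma(\chi,\dot\chi)\dot\chi
+g_\sigma(\chi)+d_\sigma(t)=\tau_\sigma,
\end{equation}
where the input $\tau_\sigma$ has blocks $\tau_{j\sigma}$, and $\chi,\dot\chi$
do not jump at switches. The two properties below are those of \cite{source},
with each constant taken as the worst case over the regimes.

\begin{property}\label{p1}
The inertia matrices are symmetric and satisfy
$\underline m\bs I\le\bs M_r(\chi)\le\bar m\bs I$ for some
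$\underline m,\bar m>0$.
\end{property}

\begin{property}\label{p2}
For some $\bar c,\bar g,\bar d>0$, one has
$\norm{\bs C_r(\chi,\dot\chi)}\le\bar c\norm{\dot\chi}$,
$\norm{g_r(\chi)}\le\bar g$ and $\norm{d_r(t)}\le\bar d$.
\end{property}

None of these constants is known to the controller. The reference $\chi_d$ is
bounded, with $\norm{\dot\chi_d}\le\bar v$ and $\norm{\ddot\chi_d}\le\bar a$.
Set $e=\chi-\chi_d$, $\xi=[e^\top~\dot e^\top]^\top$ and
\[
(Y_0,Y_1,Y_2,Y_3)=(1,\ \norm\xi,\ \norm\xi^2,\ \norm{\ddot\chi}).
\]

\subsection{Switched Adaptive Controller}
Fix symmetric positive definite matrices $\bs\Phi_j$, $\bs\Lambda_{jr}$,
$\bar{\bs M}_{jjr}$ and positive scalars $\varpi_j$, $\nu_{jir}$,
$\delta_{jr}$, $\epsilon_{jr}$, where $i=0,\dots,3$. The error variables of
\cite{source} are
\begin{equation}\label{s}
s_j=\dot e_j+\bs\Phi_je_j,\qquad e_j=j-j_d,
\end{equation}
and the control law is
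\begin{subequations}\label{control}
\begin{align}
\tau_{j\sigma}&=-\bs\Lambda_{j\sigma}s_j-\Delta\tau_{j\sigma}
+\bar{\bs M}_{jj\sigma}(\ddot j_d-\bs\Phi_j\dot e_j),\label{tau}\\
\Delta\tau_{j\sigma}&=\rho_{j\sigma}\,s_j/\max\{\norm{s_j},\varpi_j\},\\
\rho_{j\sigma}&=\textstyle\sum_{i=0}^3\hat K_{ji\sigma}Y_i
+\zeta_{j\sigma}+\gamma_{j\sigma}.
\end{align}
\end{subequations}
The gains start from positive values and evolve by
\begin{subequations}\label{adapt}
\begin{align}
\dot{\hat K}_{jir}&=\norm{s_j}Y_i-\nu_{jir}\hat K_{jir}
\quad\text{if }r=\sigma,\label{Klaw}\\
\dot\zeta_{jr}&=-\Big(1+\norm{s_j}\textstyle\sum_i\hat K_{jir}Y_i\Big)
\zeta_{jr}+\delta_{jr}\nonumber\\
&\hspace{2.3cm}\text{if }r=\sigma\text{ and }\norm{s_j}<\varpi_j,\\
\dot\gamma_{jr}&=-\Big(1+\tfrac{\varrho_{j\sigma}}2
\textstyle\sum_i\hat K_{jir}^2\Big)\gamma_{jr}+\epsilon_{jr}
\quad\text{if }r\ne\sigma.\label{gammalaw}
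\end{align}
\end{subequations}
Each gain is frozen when its condition does not hold. Here
\[
\varrho_{jr}=\frac{\min\{\lambda_{\min}(\bs\Lambda_{jr}),
\frac12\min_i\nu_{jir}\}}{\max\{\lambda_{\max}(\bar{\bs M}_{jjr}),1/2\}}.
\]

\subsection{Solutions and Switching Signals}
A \emph{solution} consists of locally absolutely continuous $\chi$, $\dot\chi$
and gains that satisfy \eqref{plant}--\eqref{adapt} almost everywhere (a.e.)
on an interval $[0,T)$, $T\le\infty$. All times below lie in that interval.

\begin{remark}[Existence of solutions]
The input depends on $\ddot\chi$, so the closed loop is implicit. Existence of
solutions is presupposed in \cite{source}, and it cannot be deduced from
Properties \ref{p1}--\ref{p2}. For instance, let $n=1$, $\bs M_r=\bs I$, and
let $\bs C_r,g_r,d_r,\chi_d$ vanish. If initially $\alpha=0$,
$\dot\alpha>\varpi_\alpha$ and $\hat K_{\alpha3\sigma}>1$, then
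\eqref{plant} and \eqref{control} demand $\ddot\alpha<-\norm{\ddot\chi}$ for
small $t$, which is impossible. The theorem is therefore a statement about the
solutions that exist, and we prove it for all of them.
\end{remark}

\begin{mydef}[UUB, cf.\ \cite{khalil}]
A closed-loop signal $y$ is globally UUB with ultimate bound $b$ if for each
$R>0$ there are $B_R,T_R$, independent of $t_0$ and of the solution, such that
$\norm{y(t_0)}\le R$ implies $\norm{y(t)}\le B_R$ for $t\ge t_0$ and
$\norm{y(t)}\le b$ for $t\ge t_0+T_R$.
\end{mydef}

\begin{mydef}[ADT \cite{hespanha}]
The signal $\sigma$ has ADT $\vartheta$ if, for some $N_0>0$, every interval
of length $\ell$ contains at most $N_0+\ell/\vartheta$ switches.
\end{mydef}

The ADT threshold in \cite{source} is $(\ln\mu)/\kappa$, where
$0<\kappa<\min_{j,r}\varrho_{jr}$ and
$\mu=\max_{j,r,r'}\lambda_{\max}(\bar{\bs M}_{jjr})/
\lambda_{\min}(\bar{\bs M}_{jjr'})$.

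\textit{Analysis Problem:} Prove \cite[Theorem 1]{source}, namely that under
Properties \ref{p1}--\ref{p2} the variables \eqref{s} are UUB for every
switching signal that meets this threshold.

\section{Proposed Stability Analysis}
\subsection{Ultimate Boundedness Under Arbitrary Switching}
For each subsystem, let $\lambda_j=\min_r\lambda_{\min}(\bs\Lambda_{jr})$,
$\nu_j=\max_{i,r}\nu_{jir}$, $\beta_j=\max_r\norm{\bar{\bs M}_{jjr}-\bs I}$
and
\begin{align}
K_j&=\max\big\{\bar g+\bar d+2\bar c\bar v^2+\beta_j\bar a,\nonumber\\
&\hspace{2.2cm}\beta_j\norm{\bs\Phi_j},\ 2\bar c,\ 1+\bar m\big\},\label{K}\\
b_j&=\big(\varpi_j^2+(8+\nu_j/\lambda_j)K_j^2\big)^{1/2}.\label{b}
\end{align}
These constants depend neither on $\sigma$ nor on the initial data.

\begin{theorem}\label{main}
Let Properties \ref{p1}--\ref{p2} hold and let $\sigma$ be any switching
signal. Along every solution of \eqref{plant}--\eqref{adapt}, for each
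$j\in\{p,q,\alpha\}$ and all $0\le t_0\le t<T$,
\begin{equation}\label{estimate}
\norm{s_j(t)}^2\le\exp\big(-2\lambda_j(t-t_0)\big)\norm{s_j(t_0)}^2+b_j^2.
\end{equation}
Thus $s_j$ is globally UUB, with any number larger than $b_j$ as ultimate
bound. In particular, \cite[Theorem 1]{source} holds.
\end{theorem}

\textit{Proof:} Given in the Appendix.

\begin{remark}[What the proof dispenses with]
The argument in \cite{source} needs upper and lower bounds on $\zeta_{jr}$ and
$\gamma_{jr}$, a jump estimate at switches, two derivative estimates per
subsystem, their combination over the subsystems, an ADT recursion, and a
further cited recursion for the behavior after the residual set is reached.
The Appendix treats one subsystem at a time with a single derivative estimate.
Of the auxiliary gains it uses only the sign.
\end{remark}

\begin{remark}[Size of the bound]
Increasing $\lambda_j$ speeds up the decay in \eqref{estimate} and lowers
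$b_j$; decreasing $\varpi_j$ or $\nu_j$ also lowers $b_j$. The term $8K_j^2$
remains, just as squared uncertainty coefficients remain in the bound of
\cite{source}. The constants have not been optimized.
\end{remark}

\subsection{Tracking Errors and Adaptive Gains}
The remaining signals are handled by an elementary fact. If $x$ is locally
absolutely continuous and $a,c>0$ are constants, then
\begin{equation}\label{fact}
\dot x\le(c-ax)^+\ \text{a.e.}\ \Longrightarrow\ x\le\max\{x(0),c/a\},
\end{equation}
because $x$ cannot increase while it exceeds $c/a$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, the tracking error $\xi$ is globally UUB.
Along each solution, $\zeta_{jr}$, $\gamma_{jr}$ and $\hat K_{jir}$,
$i=0,1,2$, are bounded. If $\ddot\chi$ is essentially bounded, then
$\hat K_{j3r}$ is bounded as well.
\end{corollary}

\begin{IEEEproof}
Let $\eta_j=\min\{\lambda_j,\lambda_{\min}(\bs\Phi_j)\}$ and $u=t-t_0$. By
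\eqref{estimate}, $\norm{s_j(t)}\le\exp(-\eta_ju)\norm{s_j(t_0)}+b_j$.
Variation of constants in $\dot e_j=-\bs\Phi_je_j+s_j$ gives
\[
\norm{e_j(t)}\le\exp(-\eta_ju)\big(\norm{e_j(t_0)}+u\norm{s_j(t_0)}\big)
+b_j/\eta_j,
\]
and the same equation then bounds $\dot e_j$. So $\xi$ is globally UUB. The
gains are positive (see the Appendix), and their upper bounds follow by
applying \eqref{fact} to \eqref{adapt}.
\end{IEEEproof}

\section{An Example and Its Analysis}
Theorem \ref{main}, like \cite[Theorem 1]{source}, concerns the variables
\eqref{s}. The proof in \cite{source} makes two further assertions on the way:
that the auxiliary gains stay above positive constants, and that a Lyapunov
function containing every squared gain estimation error stays bounded. The
following example shows that no proof can recover these two assertions.

\begin{proposition}\label{example}
For every $\vartheta>0$ there are a plant with Properties
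\ref{p1}--\ref{p2}, a controller \eqref{control}--\eqref{adapt} with $\mu=1$
(so that the ADT threshold is zero), a switching signal with ADT $\vartheta$,
and a solution on $[0,\infty)$ along which $\hat K_{\alpha32}$ is unbounded
and $\inf_t\gamma_{\alpha2}(t)=0$.
\end{proposition}

The two subsections below prove the proposition.

\subsection{Scenario and Parameter Selection}
Take $n=1$, $\bs M_r=\bs I$, and let $\bs C_r,g_r,\chi_d$ vanish. Set all
design matrices to $\bs I$ and all design scalars to $1$, so that $\mu=1$ and
$\varrho_{jr}=1/2$. Keep $p=q=0$, with no disturbance on these two subsystems,
and drop the index $\alpha$. Start from $\alpha(0)=0$, $s(0)=1/4$ and
$\hat K_{32}(0)=4$, with all other gains equal to $1$.

We prescribe $\sigma$ and a continuous $s$ with values in $(0,1/4]$, cycle by
cycle. The equation $\dot\alpha=s-\alpha$ and the laws \eqref{adapt} then
determine $\alpha$ and the gains. Let $L=\max\{1,2\vartheta\}$. A cycle starts
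with $\hat K_{32}=k\ge4$ and $s=1/k$, and has two phases:
\begin{itemize}
\item[a)] Regime 2 is active for a time $k^{-5}$, with $\dot s=-4k^2$. Let
$k'$ be the final value of $\hat K_{32}$; we show below that $k'>k$.
\item[b)] Regime 1 is active for a time $L$, during which $s$ moves at
constant speed to $1/k'$ and $\hat K_{32}$ is frozen.
\end{itemize}
Switches in the same direction are more than $L$ apart, so $\sigma$ has ADT
$\vartheta$ with $N_0=2$. The plant equation \eqref{plant} holds if the joint
disturbance in both regimes is the function of time
\[
d(t)=-(1+\rho_\sigma)s-\dot\alpha-\ddot\alpha
\]
evaluated along this trajectory. It remains to check that $d$ is bounded and
that the gains behave as claimed.

\subsection{Results and Analysis}
From $0<s\le1/4$ we get $0\le\alpha\le1/4$ and $|\dot\alpha|\le1/4$. By
\eqref{fact}, all gains other than $\hat K_{31},\hat K_{32}$ are bounded, and
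$\gamma_2\le1$. Hence $d$ is bounded provided that
\[
D=\ddot\alpha+\hat K_{3\sigma}|\ddot\alpha|s
\]
is bounded. In phase b), $|\ddot\alpha|=|\dot s-\dot\alpha|\le1/2$. Since
$\hat K_{31}$ changes only in this phase, it is bounded by \eqref{fact}. So $D$
is bounded in phase b), uniformly over the cycles.

In phase a), $3k^2\le-\ddot\alpha\le5k^2$ and $1-4k^{-2}\le ks\le1$, so
$2k\le s|\ddot\alpha|\le5k$. By \eqref{Klaw}, $x=\hat K_{32}-k$ starts at zero
and obeys $k\le\dot x+x\le4k$. After an elapsed time $u\le k^{-5}$, the
inequalities $u/2\le1-\exp(-u)\le u$ give $ku/2\le x\le4ku$. Therefore
\[
1-4k^{-2}\le\hat K_{32}s\le1+4k^{-5},\qquad k'\ge k+\tfrac12k^{-4}.
\]
The first relation yields $|D|=|\ddot\alpha|\,|\hat K_{32}s-1|\le20$, so
Property \ref{p2} holds. By the second, the successive values of $k$ increase
and have no finite limit, so $\hat K_{32}$ is unbounded.

Finally, in phase b), \eqref{gammalaw} gives
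$\dot\gamma_2\le1-(k')^2\gamma_2/4$. As $L\ge1$, the cycle ends with
$\gamma_2\le\exp(-(k')^2/4)+4/(k')^2$, which tends to zero. This proves
Proposition \ref{example}.\hfill$\blacksquare$

\begin{remark}[Scope of the example]
The construction uses ever shorter visits to regime 2, which ADT switching
permits. It makes no claim about signals with a fixed minimum dwell-time, or
about the experiments in \cite{source}.
\end{remark}

\section{Conclusion}
The ultimate boundedness theorem of \cite{source} follows from one
differential inequality, once the inertia weight is moved into the uncertainty
and the gain estimation errors are replaced by gain deficits. Under the same
EL properties, the resulting estimate holds along every closed-loop solution,
for any switching signal and any positive initial gains.

\section{Appendix: Proof of Theorem \ref{main}}
Fix a solution and a subsystem $j$, and drop the subscript $j$ from $s_j$, the
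gains and the constants. Each gain in \eqref{adapt} starts positive and
satisfies an equation $\dot x=-a(t)x+c(t)$, with $a,c$ locally integrable and
$c\ge0$. By variation of constants, all gains remain positive.

\subsection{Error Dynamics With Unit Inertia}
Since $\dot s=\ddot j-(\ddot j_d-\bs\Phi\dot e_j)$, the control law
\eqref{tau} gives
\begin{align}
\dot s&=-\bs\Lambda_\sigma s-\Delta\tau_{j\sigma}+w,\label{sdot}\\
w&=\ddot j-\tau_{j\sigma}
+(\bar{\bs M}_{jj\sigma}-\bs I)(\ddot j_d-\bs\Phi\dot e_j).\nonumber
\end{align}
The first term of $w$ has norm at most $Y_3$, and the last has norm at most
$\beta(\bar a+\norm{\bs\Phi}Y_1)$. By \eqref{plant}, Properties
\ref{p1}--\ref{p2} and $\norm{\dot\chi}\le\norm\xi+\bar v$,
\[
\norm{\tau_{j\sigma}}\le\norm{\tau_\sigma}
\le\bar mY_3+2\bar c(Y_2+\bar v^2)+\bar g+\bar d.
\]
With $K$ from \eqref{K}, it follows that
\begin{equation}\label{w}
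\norm w\le K(Y_0+Y_1+Y_2+Y_3).
\end{equation}

\subsection{Behavior of $V(t)$}
Define the deficits $z_{ir}=(K-\hat K_{ir})^+$ and the function
\[
V=\norm s^2+\sum_{r=1}^2\sum_{i=0}^3z_{ir}^2.
\]
The map $x\mapsto(x^+)^2$ is continuously differentiable, with derivative
$2x^+$. Hence $V$ is locally absolutely continuous, also across switches.
Positivity of the gains gives $0\le z_{ir}\le K$, so
\begin{equation}\label{sandwich}
\norm s^2\le V\le\norm s^2+8K^2.
\end{equation}

Consider the times at which $V>b^2$. There \eqref{b} and \eqref{sandwich}
force $\norm s>\varpi$, whence
\[
s^\top\Delta\tau_{j\sigma}=\rho_\sigma\norm s
\ge\textstyle\sum_i\hat K_{i\sigma}Y_i\norm s.
\]
The deficits of the inactive regime are frozen. So at almost all such times,
\eqref{sdot}, \eqref{w} and \eqref{Klaw} yield
\begin{align}
\tfrac12\dot V&=s^\top\dot s-\sum_iz_{i\sigma}\dot{\hat K}_{i\sigma}\nonumber\\
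&\le-\lambda\norm s^2+\sum_i(K-\hat K_{i\sigma}-z_{i\sigma})Y_i\norm s
\nonumber\\
&\quad+\nu\sum_i\hat K_{i\sigma}z_{i\sigma}\nonumber\\
&\le-\lambda\norm s^2+\nu K^2\ \le\ -\lambda(V-b^2).\label{key}
\end{align}
The second inequality uses $K-\hat K_{i\sigma}\le z_{i\sigma}$ and
$x(K-x)^+\le K^2/4$. The third uses \eqref{sandwich} and \eqref{b}.

Now fix $t\ge t_0$. If $V(t)\le b^2$, then \eqref{estimate} follows from
\eqref{sandwich}. Suppose instead that $V(t)>b^2$. By \eqref{key}, $V$
decreases while it is above $b^2$, so it cannot have risen from that level.
Thus $V>b^2$ on all of $[t_0,t]$, and integrating \eqref{key} gives
\[
V(t)-b^2\le\exp\big(-2\lambda(t-t_0)\big)\big(V(t_0)-b^2\big).
\]
By \eqref{sandwich} and \eqref{b}, $\norm{s(t)}^2\le V(t)$ and
$V(t_0)-b^2\le\norm{s(t_0)}^2$. This proves
\eqref{estimate}.\hfill$\blacksquare$

\end{document}
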